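# The Price of Fast Mixing for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling can be accelerated by replacing the target with a nearby distribution on which it mixes quickly. This paper determines how much accuracy that must cost. Consider an attractive model on $n$ binary variables with bounded total interaction at each variable, on any graph and at any temperature. We construct a distribution whose Gibbs sampler relaxes in $T$ sweeps and whose reversed KL-divergence from the model is $O(n/\sqrt T)$. For $T\le n^2$ this rate is optimal. Without attractiveness, the worst-case error is $\Theta(\min\{n,n^2/T\})$. The main tool is a dimension-free Poincaré inequality for the values of the external field at which the variables flip. We also show that a polynomial rate is attained by a Markov random field with hidden variables and bounded-range factors, while changing the parameters on the original graph can leave a linear error even for exponentially large $T$.

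## 1 Introduction

Variational inference replaces a Markov random field (MRF) by the closest member of a tractable family. Domke and Liu [3] proposed to call a distribution tractable when its Gibbs sampler mixes quickly. Liu and Domke [16] extended this from Ising models to general pairwise MRFs, and found in experiments that the projected models often give accurate marginals. Neither paper bounds the error of the projection. This leaves a basic question open: given a budget of $T$ sweeps, how close to the target can any fast-mixing distribution be?

Existing error bounds do not answer this for sparse models at low temperature. The mean-field error is controlled by the Frobenius norm or the spectrum of the interaction matrix [5, 11, 12]. Koehler, Lee and Risteski [14] combine variational methods with MCMC when few eigenvalues are large. Cluster approximations pay for every edge between clusters [22]. On a bounded-degree expander with strong interactions, all of these quantities give an error of order $n$, as does a point mass at the mode.

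The principal contribution of this paper is the worst-case error, up to absolute constants (Section 5). Let $\beta$ bound the change in log-probability from flipping one variable.

| Target | Worst-case reversed KL error at relaxation time $T$ |
|---|---|
| Attractive | $\Theta\big(\min\{n,\ n\sqrt{\beta/T},\ \beta n^2/T\}\big)$ |
| Arbitrary | $\Theta\big(\min\{n,\ \beta n^2/T\}\big)$ |

Thus $O(\beta/\epsilon^2)$ sweeps suffice for error $\epsilon$ per variable in every attractive model, even at a phase transition. For frustrated models, fewer than order $n$ sweeps may gain only a constant factor over a point mass. The bound for attractive models follows from a new Poincaré inequality (Section 4).

A second contribution concerns the form of the approximation (Section 6). The family used in [16], MRFs on the original graph, cannot achieve a vanishing error per variable, even for a ferromagnet. One hidden variable per site and factors of bounded range are enough.

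## 2 Notation

The target is $\mu(x)\propto\exp\psi(x)$ on $\{0,1\}^n$, with $\psi$ finite. Write $|x|=\sum_ix_i$. Let $\nabla_if(x)$ be the value of $f$ with $x_i$ set to 1, minus its value with $x_i$ set to 0. The model has **width** $\beta$ if $|\nabla_i\psi|\le\beta$ for all $i$. We always take $\beta\ge1$.

The model is **attractive** if $\psi(x\vee y)+\psi(x\wedge y)\ge\psi(x)+\psi(y)$ for all $x,y$. Interactions of any order are allowed. An attractive pairwise MRF of width $\beta$ can be written as
$$\psi(x)=\sum_ib_ix_i-\sum_{\{i,j\}\in\mathcal E}J_{ij}|x_i-x_j|,\qquad J_{ij}\ge0,\quad |b_i|+\sum_jJ_{ij}\le\beta. \tag{1}$$
Adding a uniform external field $\lambda$ gives $\mu_\lambda(x)=\exp(\psi(x)+\lambda|x|-A(\lambda))$.

Let $U_1,\dots,U_n$ be independent with the logistic distribution function $\sigma(u)=1/(1+e^{-u})$. A random vector is **adapted** if its $i$-th entry is a function of $U_{\le i}$. For a real vector $t$, let $[t]_\lambda$ be the binary vector with entries $\mathbf 1[t_i\le\lambda]$. For adapted $m\in[0,1]^n$, draw $Y_i\sim\mathrm{Bernoulli}(m_i)$ independently given $U$, and let $\nu_m$ be the law of $Y$.

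## 3 Background on Relaxation Times

**Definition 1.** The **relaxation time** $T_{\rm rel}(\nu)$ is the least $T$ such that, for $X\sim\nu$ and all bounded $f$,
$$\operatorname{Var}f\le T\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i}).$$

The unit is sweeps: Gibbs sampling with random updates has spectral gap $1/(nT_{\rm rel})$. Its mixing time satisfies $\tau(\delta)\le \lceil nT_{\rm rel}\ln(1/(\delta\nu_{\min}))\rceil$, where $\nu_{\min}$ is the least positive probability [15]. Conversely, the mixing bound used in [16] for a dependency matrix of norm $c<1$ implies $T_{\rm rel}\le2/(1-c)$.

Conditioning on more variables cannot increase an expected conditional variance. Hence marginalization cannot increase $T_{\rm rel}$, and allowing hidden variables would not change the next definition.

**Definition 2.** The **projection error** is $\mathrm{Err}_T(\mu)=\inf\{\mathrm{KL}(\nu\|\mu):T_{\rm rel}(\nu)\le T\}$.

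For a product distribution with means $m_j$, we have $\partial\,\mathbb Ef/\partial m_j=\mathbb E\nabla_jf$. Set $\hat f_j=\sqrt{m_j(1-m_j)}\,\mathbb E\nabla_jf$. The Bessel and Efron–Stein inequalities give
$$\sum_j\hat f_j^2\le\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid X_{-j}). \tag{2}$$
In particular, mean-field approximations have $T_{\rm rel}\le1$.

We also use the following consequence of Holley's inequality.

**Theorem 3** [10, 13]. *If $X$ has an attractive distribution, $S$ is a set of indices and $g$ is nondecreasing, then $\mathbb E[g(X)\mid X_S=x]$ is nondecreasing in $x$.*

## 4 Flip Times for Attractive Models

Let $\mu$ be attractive. For $x\in\{0,1\}^{i-1}$, let $\ell_i(x,\lambda)$ be the log-odds of $X_i=1$ under $\mu_\lambda$ given $X_{<i}=x$. Then $|\ell_i-\lambda|\le\beta$. By Theorem 3, $\ell_i$ is nondecreasing in $x$, and
$$\frac{\partial\ell_i}{\partial\lambda}=k_i(x,\lambda):=\mathbb E_{\mu_\lambda}\big[|X|\,\big|\,X_{\le i}=(x,1)\big]-\mathbb E_{\mu_\lambda}\big[|X|\,\big|\,X_{\le i}=(x,0)\big]\ge1. \tag{3}$$

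**Definition 4.** The **flip times** of $\mu$ are defined recursively by
$$t_i^*=\min\{\lambda:\ell_i([t^*_{<i}]_\lambda,\lambda)\ge U_i\}.$$

The function of $\lambda$ here is increasing and right-continuous. So $t_i^*\le\lambda$ exactly when $U_i\le\ell_i([t^*_{<i}]_\lambda,\lambda)$. It follows that $[t^*]_\lambda\sim\mu_\lambda$ for every $\lambda$, and that $|t_i^*-U_i|\le\beta$. In words, we run the sequential sampler for all fields with the same noise, and record the field at which each variable turns on.

Sequential encodings of monotone measures are classical; see, for example, [4]. Feng, Guo and Zhang [6] recently combined a monotone coupling with a Poincaré-type inequality to analyze random-cluster dynamics. The following inequality for the joint law of the flip times appears to be new. Its proof is in the Appendix.

**Theorem 5.** *For every attractive $\mu$ and every $C^1$ function $F$ with bounded gradient,*
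$$\operatorname{Var}F(t^*)\le4\,\mathbb E\sum_j(\partial_jF(t^*))^2.$$
*If there is an interval $W$ of length $w$ such that $\partial_jF(t)=0$ whenever $t_j\notin W$, then $4$ can be replaced by $w$.*

The constants do not depend on $n$, the graph or the width. This is because $k_i$ plays two roles. It is the expected number of variables that flip together with variable $i$, so it measures the effect of moving $t_i^*$. By (3), it also measures how tightly $t^*_i$ is concentrated. The two effects cancel exactly.

## 5 Projection in the Reversed KL-divergence

### 5.1 Attractive Models

Thresholding the flip times at zero returns $\mu$, which may mix slowly. We use a soft threshold instead. Let $\rho_{a,w}(s)$ equal 1 for $s\le a$, equal 0 for $s\ge a+w$, and equal $\cos^2(\pi(s-a)/2w)$ in between. This function is $C^1$, and
$$|\rho_{a,w}'|\le\frac\pi w\sqrt{\rho_{a,w}(1-\rho_{a,w})}. \tag{4}$$
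We apply it entrywise. To measure the error, define for adapted $m\in[0,1]^n$
$$\Gamma_\lambda(m)=A(\lambda)-\mathbb E\Big[\psi(Y)+\sum_i(\lambda-U_i)m_i\Big].$$

**Lemma 6.** *Let $\mu$ be attractive with width $\beta$.*

1. *$\mathrm{KL}(\nu_m\|\mu_\lambda)\le\Gamma_\lambda(m)$, and $\Gamma_\lambda([t^*]_\lambda)=0$.*
2. *Let $t$ be adapted with $|t_i-U_i|\le\beta$, and let $\epsilon,w\in(0,1]$. Then some $a\in[0,\epsilon]$ satisfies*
$$\Gamma_0(\rho_{a,w}(t))\le\frac1\epsilon\int_0^\epsilon\Gamma_\lambda([t]_\lambda)\,d\lambda+\epsilon n+\frac{4\beta wn}\epsilon.$$

The proof is in the Appendix. Part 1 is a form of the sequential perturbation identity of Hazan and Jaakkola [9], written with logistic noise as in [20].

**Theorem 7.** *If $\mu$ is attractive with width $\beta$, then for all $T\ge1$,*
$$\mathrm{Err}_T(\mu)\le13\,n\sqrt{\beta/T}.$$

*Proof.* A point mass at the mode has error at most $n\ln2$. So we may assume $T\ge1+4\pi^2\beta$. Put $w=\pi^2/(T-1)$ and $\epsilon=2\sqrt{\beta w}\le1$. By Lemma 6, there is an $a$ such that $m=\rho_{a,w}(t^*)$ satisfies
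$$\mathrm{KL}(\nu_m\|\mu)\le4n\sqrt{\beta w}\le13n\sqrt{\beta/T}.$$

Given $f$, let $F(t)$ be its mean under the product distribution with means $\rho_{a,w}(t)$. The derivative $\partial_jF$ vanishes unless $t_j\in[a,a+w]$. By (2) and (4),
$$\sum_j(\partial_jF(t^*))^2\le(\pi/w)^2\operatorname{Var}(f(Y)\mid t^*).$$
Theorem 5 and (2) now give
$$\operatorname{Var}f(Y)=\mathbb E\operatorname{Var}(f\mid t^*)+\operatorname{Var}F(t^*)\le\Big(1+\frac{\pi^2}w\Big)\sum_j\mathbb E\operatorname{Var}(f\mid t^*,Y_{-j}).$$
Removing $t^*$ from the conditioning can only increase the last sum. Hence $T_{\rm rel}(\nu_m)\le T$. ∎

### 5.2 Arbitrary Models

For a general target, we mix in a small amount of a path leading to the uniform distribution, in the spirit of simulated tempering [19]. The details are in the Appendix.

**Theorem 8.** *If $\mu$ has width $\beta$, then $\mathrm{Err}_T(\mu)\le\min\{n,\ 8\beta n^2/T\}$ for all $T\ge1$.*

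### 5.3 Lower Bounds

Theorems 7 and 8 are tight, already for sparse pairwise models.

**Theorem 9.** *There are positive constants $c,\beta_0,n_0,\Delta$ such that the following holds for $n\ge n_0$, $\beta\ge\beta_0$ and $1\le T\le e^{c\beta n}$. Among pairwise MRFs on $n$ variables with width $\beta$ and degree at most $\Delta$:*

1. *some attractive $\mu$ has $\mathrm{Err}_T(\mu)\ge c\min\{n,\ n\sqrt{\beta/T},\ \beta n^2/T\}$;*
2. *some $\mu$ has $\mathrm{Err}_T(\mu)\ge c\min\{n,\ \beta n^2/T\}$.*

The first example is a union of ferromagnets, each on about $\sqrt{T/\beta}$ variables. The second encodes an expander code [21]. Lovett and Viola [18] used the separation of codewords in a related way, to rule out samplers of bounded depth. The proof is in the Appendix.

## 6 Projection with Local Interactions

The distributions above need not have short descriptions. This section asks what can be achieved with local factors. Both proofs are in the Appendix.

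### 6.1 Parameters on the Original Graph

The method of [16] keeps the graph fixed and imposes a sufficient condition for fast mixing. The next result shows that no sharper condition can make this method accurate on all ferromagnets.

**Theorem 10.** *There is $c>0$ such that, for all large $n$, some attractive pairwise MRF $\mu$ of constant degree and width has the following property. Every positive MRF $\nu$ on the same graph with $\mathrm{KL}(\nu\|\mu)\le cn$ has $T_{\rm rel}(\nu)\ge e^{cn}$.*

### 6.2 Factors of Bounded Range

For the pairwise model (1), the flip times minimize the convex functional
$$E(t)=\mathbb E\Big[\tfrac12\|t-U+b\|^2+\sum_{\{i,j\}\in\mathcal E}J_{ij}|t_i-t_j|\Big]$$
over adapted $t$; see (8) below. This is an adapted version of the relation between total variation denoising and binary MRFs [2]. Smoothing the absolute values and running projected gradient descent gives a local substitute for $t^*$.

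> **Algorithm 1: Local projection with budget $T$**
>
> 1. Set $w=13/\sqrt T$, $\epsilon=\sqrt{\beta w}$, $\gamma=\epsilon/(3\beta)$, $\eta=(1+2\beta/w)^{-1}$ and $\phi(s)=\sqrt{s^2+w^2}$.
> 2. Start from $t=U-b$. Repeat $R=\lceil\eta^{-1}\ln(\beta/w)\rceil$ times, for all $j$ in parallel:
> $$t_j\leftarrow(1-\eta)t_j+\eta\Big(U_j-b_j-\mathbb E\Big[\sum_lJ_{jl}\,\phi'(t_j-t_l)\,\Big|\,U_{\le j}\Big]\Big).$$
> 3. Choose $a\in[0,\epsilon]$ to minimize $\Gamma_0(\rho_{a,w}(t))$.
> 4. Return the joint law of $(U,Y)$ for $m=\gamma+(1-2\gamma)\rho_{a,w}(t)$.

The iterates are functions of $U$. Step 3 does not require the partition function, which enters $\Gamma_0$ only as a constant.

**Theorem 11.** *Let $\mu$ be given by (1), and let $T\ge169\beta^2$. Algorithm 1 returns an MRF on $(U,Y)$ with these properties.*

1. *Every factor lies in a ball of the original graph of radius $R=O(\beta\sqrt T\ln T)$.*
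2. *$\mathrm{KL}(\nu_m\|\mu)\le26\sqrt\beta\,n\,T^{-1/4}$.*
3. *The joint law of $(U,Y)$ has relaxation time at most $T$.*
4. *Gibbs sampling on $(U,Y)$ has mixing time $\tau(\delta)\le Cn\ln(2n/\delta)$, where $C$ depends only on $\beta$, $T$ and the maximum degree.*

Thus every attractive pairwise MRF of bounded degree and width is approximated, to any fixed error per variable, by a bounded-range MRF that mixes in $O(n\ln n)$ steps from every starting state.

## 7 Conclusions

For binary models, we found the worst-case cost of projecting onto distributions with a given relaxation time. Attractive models always admit an accurate projection with a budget independent of $n$, while frustrated models need not.

Two limitations remain. The local construction has exponent $1/4$ instead of the optimal $1/2$. Also, its factors become expensive to evaluate as $T$ grows, so these results do not give a polynomial-time sampler for $\mu$. That problem is #BIS-hard [8], and a recent algorithm of Liu and Yin [17] for #BIS takes time $\exp(\tilde O(n^{1/3}))$.

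## 8 Appendix

### 8.1 Proof of the Poincaré Inequality (Theorem 5)

Write $t=t^*$. The martingale decomposition gives
$$\operatorname{Var}F=\sum_i\mathbb E\operatorname{Var}\big(\mathbb E[F\mid t_{\le i}]\,\big|\,t_{<i}\big). \tag{5}$$
Fix $i$ and $t_{<i}=s$. For any real $z$, set $t_i=z$ and generate $t_{>i}$ from $U_{>i}$ by Definition 4. Write $\mathbb E_z$ for the resulting expectation, and put $\varphi(z)=\mathbb E_zF(t)$. For every $\lambda$, the vector $[t]_\lambda$ then has the law of $\mu_\lambda$ conditioned on $X_{\le i}=[(s,z)]_\lambda$.

If every earlier flip time moves by at most $\delta$, so does the next one, because $\ell_j$ is nondecreasing in both arguments. Hence each $t_j$ is 1-Lipschitz in $z$, and $\varphi$ is Lipschitz.

**The derivative of $\varphi$.** Suppose $z$ is not an entry of $s$. Almost surely, $U_j\ne\ell_j(x,z)$ for all $j>i$ and all $x$. Then some open interval $I\ni z$ contains no entry of $s$, and on it no function $\lambda\mapsto U_j-\ell_j(x,\lambda)$ vanishes.

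Let $t_i$ vary in $I$. For $\lambda\notin I$, the vector $[t]_\lambda$ does not change. For $\lambda\in I$, it equals one fixed vector if $\lambda<t_i$ and another if $\lambda\ge t_i$. So the flip times in the cluster $\mathcal C=\{j:t_j=z\}$ move together with $t_i$, and all others stay fixed. By dominated convergence,
$$\varphi'(z)=\mathbb E_z\sum_{j\in\mathcal C}\partial_jF(t).$$
The size of $\mathcal C$ is the jump of $|[t]_\lambda|$ at $\lambda=z$. Therefore $\mathbb E_z|\mathcal C|=k(z)$, where $k(z):=k_i([s]_z,z)$. By Cauchy–Schwarz,
$$\varphi'(z)^2\le k(z)\,e(z),\qquad e(z):=\mathbb E_z\sum_{j\in\mathcal C}(\partial_jF(t))^2. \tag{6}$$
Under the second hypothesis of the theorem, $\varphi'(z)=0$ for such $z$ outside $W$.

**The law of $t_i$.** Its conditional distribution function is $G(z)=\sigma(\Lambda(z))$, where $\Lambda(z)=\ell_i([s]_z,z)$. Put $v=G(1-G)$. There may be atoms at the entries of $s$. Elsewhere, by (3), the law has density $v(z)k(z)$.

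For $z\le z'$ we have $\Lambda(z')-\Lambda(z)\ge z'-z$. Hence
$$K(z,z'):=\operatorname{Cov}(\mathbf 1[t_i\le z],\mathbf 1[t_i\le z'])=G(z)(1-G(z'))\le\sqrt{v(z)v(z')}\,e^{-|z-z'|/2}.$$
The kernel $e^{-|z-z'|/2}$ has integral 4 over the line, and at most $w$ over $W$. Let $C$ be $4$ or $w$ accordingly. Schur's test and (6) give
$$\operatorname{Var}\varphi(t_i)=\iint\varphi'(z)\varphi'(z')K(z,z')\,dz\,dz'\le C\int v\,\varphi'^2\,dz\le C\int v\,k\,e\,dz.$$
Since $vk$ is the density of $t_i$ away from the entries of $s$, the last integral equals
$$\mathbb E\Big[\mathbf 1\big[t_i\notin\{t_1,\dots,t_{i-1}\}\big]\sum_{j:\,t_j=t_i}(\partial_jF)^2\,\Big|\,t_{<i}=s\Big].$$
Substitute this into (5). Each $j$ is counted exactly once, by the least $i$ with $t_i=t_j$. ∎

### 8.2 Proof of the Rounding Bound (Lemma 6)

Let $H$ denote entropy and $h$ binary entropy. Suppose a $[0,1]$-valued function $g$ of a logistic variable $U_i$ has mean $q$. Then
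$$-\mathbb E[U_i\,g(U_i)]\le\int_0^q\ln\frac{1-u}u\,du=h(q),$$
with equality for $g=\mathbf 1[U_i\le\sigma^{-1}(q)]$. Given $U_{<i}$, the variable $Y_i$ is independent of $Y_{<i}$. Therefore
$$H(Y)\ge\sum_iH(Y_i\mid U_{<i})\ge-\sum_i\mathbb E[U_im_i].$$
Both inequalities are equalities for $m=[t^*]_\lambda$. Part 1 follows because $\mathrm{KL}(\nu_m\|\mu_\lambda)=A(\lambda)-\mathbb E[\psi(Y)+\lambda|Y|]-H(Y)$.

For part 2, let $a\in[0,\epsilon]$. Since $A(a)\ge A(0)$,
$$\Gamma_0([t]_a)\le\Gamma_a([t]_a)+\epsilon n.$$
Replacing $[t]_a$ by $\rho_{a,w}(t)$ only increases entries, and only those with $a<t_i<a+w$. For these, $U_i\le\beta+2$. Each such entry therefore costs at most $\beta$ in the term $\psi(Y)$ and at most $\beta+2$ in the term $U_im_i$. Thus
$$\Gamma_0(\rho_{a,w}(t))\le\Gamma_a([t]_a)+\epsilon n+4\beta\sum_i\mathbb P(a<t_i<a+w).$$
The integral of the last sum over $a$ is at most $wn$. Averaging over $a\in[0,\epsilon]$ completes the proof. ∎

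### 8.3 Proof of the General Upper Bound (Theorem 8)

A point mass at the mode gives the bound $n$. So assume $T\ge4n$, and put $\gamma=4n/T$.

Let $P_{x,s}$ be the law of $x$ after each bit is flipped independently with probability $\sin^2s$. Let $P$ be its average over $x\sim\mu$ and uniform $s\in[0,\pi/4]$. Define $\nu=(1-\gamma)\mu+\gamma P$. By convexity,
$$\mathrm{KL}(\nu\|\mu)\le\gamma\ln(1/\mu_{\min})\le2\gamma\beta n=8\beta n^2/T.$$

Let $F(x,s)$ and $V(x,s)$ be the mean and variance of $f$ under $P_{x,s}$, and let $\bar V$ be the average of $V$ over $(x,s)$. By (2), $(\partial_sF)^2\le4nV$. The value $\bar f=F(x,\pi/4)$ does not depend on $x$. By Cauchy–Schwarz, for every $s\in[0,\pi/4]$,
$$(F(x,s)-\bar f)^2\le\pi n\int_0^{\pi/4}V(x,s')\,ds'.$$
Since $f(x)=F(x,0)$, this gives $\mathbb E_\nu(f-\bar f)^2\le(\pi^2n/4+1)\bar V\le4n\bar V$.

Conditioning on the mixture component and using (2) gives $\sum_i\mathbb E_\nu\operatorname{Var}(f\mid X_{-i})\ge\gamma\bar V$. Hence $T_{\rm rel}(\nu)\le4n/\gamma=T$. ∎

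### 8.4 Proof of the Lower Bounds (Theorem 9)

For any event $B$, data processing gives
$$\mathrm{KL}(\nu\|\mu)\ge\nu(B)\ln\frac{\nu(B)}{e\,\mu(B)}. \tag{7}$$

**Lemma 12.** *Let $S,S'\subset\{0,1\}^k$ be at Hamming distance at least $\alpha k$, where $\alpha\le1$ and $\alpha^2k\ge8$. Suppose $B=(S\cup S')^c$ has $\mu(B)\le e^{-M}$, with $M\ge4$. If $\nu(S),\nu(S')\ge1/4$ and $T_{\rm rel}(\nu)\le T\le e^{M/4}$, then*
$$\mathrm{KL}(\nu\|\mu)\ge\frac{\alpha^2kM}{16T}.$$

*Proof.* Let $f(x)$ be $(\operatorname{dist}(x,S)-1)/(\alpha k-2)$, clipped to $[0,1]$. Then $\operatorname{Var}_\nu f\ge1/8$. Also $|\nabla_if|\le2/(\alpha k)$, and $\nabla_if=0$ outside $B$. Definition 1 gives
$$\frac18\le\frac T4\sum_i\mathbb E_\nu(\nabla_if)^2\le\frac{T\,\nu(B)}{\alpha^2k}.$$
So $\nu(B)\ge\alpha^2k/(8T)\ge e^{-M/4}$. By (7), the divergence is at least $\nu(B)M/2$. ∎

Below, $c_1,c_2,\dots$ are positive absolute constants, and $\beta_0$ and $k_0$ are sufficiently large.

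**Part 1.** For $k\ge k_0$, take a 4-regular graph on $k$ vertices with edge expansion bounded below by a constant [7]. Use (1) with $b=0$ and $J_{ij}=\beta/4$. Let $S=\{|x|\le k/4\}$ and $S'=\{|x|\ge3k/4\}$. Every other configuration cuts at least $c_1k$ edges, so
$$\mu(B)\le2^ke^{-c_1\beta k/4}\le e^{-c_2\beta k},\qquad\mu(S)=\mu(S')\ge0.45.$$
If $\nu$ gives less than $1/4$ to $S$ or to $S'$, Pinsker's inequality gives divergence at least $0.08$. Otherwise Lemma 12 applies. So this block has error at least $c_3\min\{1,\beta k^2/T\}$, provided $T\le e^{c_2\beta k/4}$.

Choose $k=\min\{n,\max\{k_0,\lceil\sqrt{T/\beta}\rceil\}\}$. The proviso holds by hypothesis if $k=n$, and follows from $T\le\beta k^2$ otherwise. Let the target consist of $\lfloor n/k\rfloor$ independent blocks, with any remaining variables isolated.

The divergence from a product distribution is at least the sum of the divergences of the block marginals. Each block marginal of $\nu$ has relaxation time at most $T$. Hence
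$$\mathrm{Err}_T(\mu)\ge c_3\lfloor n/k\rfloor\min\{1,\beta k^2/T\},$$
which gives part 1.

**Part 2.** By [21], there are constants $d$ and $\alpha_0$ such that, for all large even $N$, some system of $N/2$ parity checks on $N$ bits has these properties:

- Each check contains at most $d$ bits, and each bit lies in at most $d$ checks.
- Every word $e$ with $|e|\le\alpha_0N$ violates at least $|e|$ checks.

Give each check $q$ its own $r=\lceil\log_2d\rceil$ auxiliary bits, for a total of $k=N+rN/2$ variables. Define
$$Q(x,z)=\sum_q\Big(\sum_{i\in q}x_i-\sum_{l=1}^r2^lz_{q,l}\Big)^2.$$
A satisfied check has exactly one auxiliary setting with zero cost. A violated check always costs at least 1. The model $\psi=-c_4\beta Q$ is pairwise with bounded degree, and has width $\beta$ for small $c_4$. Its partition function is at least the number of codewords, which is at least $2^{N/2}$.

Let $L=\{Q\le\zeta k\}$ for a small constant $\zeta$. Take two points of $L$, and let $e$ be the sum modulo 2 of their $x$ parts. It violates at most $2\zeta k$ checks, so $|e|\le2\zeta k$ or $|e|>\alpha_0N$. In the first case, the auxiliary bits can differ only at checks that meet $e$ or have nonzero cost at one of the two points.

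Thus two points of $L$ are at distance at most $c_5\zeta k$ or at least $\alpha k$, where $\alpha=\alpha_0N/k$. For small $\zeta$, being within distance $c_5\zeta k$ is an equivalence relation on $L$. Each class has at most $e^{h(c_5\zeta)k}\le2^{N/4}$ points, and so has $\mu$-mass at most $2^{-N/4}$. Also
$$\mu(L^c)\le2^ke^{-c_4\beta\zeta k}\le e^{-c_6\beta k}.$$

If $\nu$ gives mass at least $1/4$ to $L^c$ or to a single class, then (7) gives divergence at least $c_7k$. Otherwise the classes can be divided into two groups, each of mass at least $1/4$. Lemma 12 then gives divergence at least $c_8\beta k^2/T$. To finish, take $N$ maximal with $k\le n$ and add isolated variables. ∎

### 8.5 Proof of the Bound for the Original Graph (Theorem 10)

For a large even constant $\Delta$, take a $\Delta$-regular graph whose nontrivial eigenvalues are at most $\Delta/100$ in absolute value [7]. Use (1) with $b=0$ and $J_{ij}=1$. Call a vertex **good** if, for every configuration of its neighbors, its conditional probabilities under $\nu$ and $\mu$ differ by at most $1/200$.

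**Most vertices are good.** Let $B_i$ consist of $i$ and its neighbors. Let $\kappa_i$ be the $\nu$-average of the KL-divergence between the conditional laws of $X_{B_i}$ under $\nu$ and $\mu$, given all other variables.

Blocks whose centers are at mutual distance at least 4 are conditionally independent under both models, given the rest. By the chain rule, their $\kappa_i$ sum to at most $\mathrm{KL}(\nu\|\mu)$. The vertices can be partitioned into $\Delta^3$ such families, so $\sum_i\kappa_i\le\Delta^3cn$.

For each $i$, some configuration outside $B_i$ has conditional divergence at most $\kappa_i$. Under $\mu$, every state of $B_i$ has conditional probability bounded below by a constant. By Pinsker's inequality and the Markov property, $i$ is good whenever $\kappa_i$ is below some constant. For small $c$, at most $n/100$ vertices are not good.

**There are two traps.** Suppose $n/10\le|x|\le n/5$, and let $d_i$ count the neighbors of $i$ that equal 1. The eigenvalue bound gives
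$$\sum_i(d_i-\Delta|x|/n)^2\le(\Delta/100)^2n.$$
So at most $n/400$ vertices have $d_i\ge0.4\Delta$. Any other good vertex is updated to 1 with probability at most $\sigma(-\Delta/5)+1/200\le1/100$.

Hence a Gibbs step for $\nu$ writes a 1 with probability at most $1/40$. It increases $|x|$ with probability at most $1/40$, and decreases it with probability at least $3/40$. By detailed balance,
$$\nu(|X|=r+1)\le\tfrac13\,\nu(|X|=r)\qquad\text{for } n/10\le r\le n/5-1.$$
The set $S=\{|x|\le n/5\}$ therefore has at most a fraction $3^{2-n/10}$ of its mass on its outer layer. The same argument applies to $\{|x|\ge4n/5\}$. Both sets have positive mass, and one has mass at most $1/2$. Using its indicator in Definition 1 gives $T_{\rm rel}(\nu)\ge3^{n/10-2}/(2n)$. ∎

### 8.6 Proof of the Guarantees for Algorithm 1 (Theorem 11)

The hypothesis on $T$ gives $w,\epsilon\le1$.

**Range.** After $r$ iterations, $t_j$ depends only on those $U_i$ with $i\le j$ that lie within distance $r$ of $j$. The joint law is the product of the logistic densities and one Bernoulli factor for each $Y_j$. This proves part 1. Since $|\phi'|\le1$, induction also gives $|t_j-U_j|\le\beta$.

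**Error.** We have $|t_i-t_j|=\int|\mathbf 1[t_i\le\lambda]-\mathbf 1[t_j\le\lambda]|\,d\lambda$ and
$$\tfrac12(t_i-U_i+b_i)^2-\tfrac12(t_i^*-U_i+b_i)^2=\int_{t_i^*}^{t_i}(\lambda-U_i+b_i)\,d\lambda.$$
Together with $\Gamma_\lambda([t^*]_\lambda)=0$, these give, for adapted square-integrable $t$,
$$E(t)-E(t^*)=\int_{\mathbb R}\Gamma_\lambda([t]_\lambda)\,d\lambda. \tag{8}$$
The integrand is nonnegative by Lemma 6.

Let $E_w$ be $E$ with $\phi$ in place of the absolute value. Then $E\le E_w\le E+\beta wn/2$. On the Hilbert space of adapted square-integrable vectors, $E_w$ is 1-strongly convex and $\eta^{-1}$-smooth, because $0\le\phi''\le1/w$.

Step 2 is gradient descent in this space with step size $\eta$. The initial gradient has squared norm at most $\beta^2n$. So the final suboptimality is at most $(1-\eta)^R\beta^2n/2\le\beta wn/2$. Hence (8) is at most $\beta wn=\epsilon^2n$, and Lemma 6 gives $\Gamma_0(\rho_{a,w}(t))\le6\epsilon n$.

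Step 4 changes each mean by at most $\gamma$. This adds at most $\gamma n(\beta+\mathbb E|U_1|)\le\epsilon n$ to $\Gamma_0$. The total is $7\epsilon n\le26\sqrt\beta\,nT^{-1/4}$, which proves part 2.

**Sensitivity.** Write $\partial_i=\partial/\partial U_i$. Every iterate is $C^1$ and satisfies
$$\partial_it_j\ge0,\qquad\sum_i\partial_it_j\le1,\qquad\mathbb E\Big[\sum_j\partial_it_j\,\Big|\,U_{\le i}\Big]\le1. \tag{9}$$
This holds initially. For $i>j$ the derivative is always zero. For $i\le j$, one iteration acts by
$$\partial_it_j\leftarrow\eta\,\mathbf 1[i=j]+\mathbb E\Big[\sum_lM_{jl}\,\partial_it_l\,\Big|\,U_{\le j}\Big].$$
Here $M_{jl}=\eta J_{jl}\phi''(t_j-t_l)$ for $l\ne j$, and $M_{jj}=1-\eta-\sum_{l\ne j}M_{jl}$. The matrix $M$ is symmetric and nonnegative, with row and column sums $1-\eta$. The first two bounds in (9) are therefore preserved. The third is preserved by the tower property, since only $j\ge i$ contribute.

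**Relaxation time.** Step 4 preserves (4), so $|\partial_im_j|\le(\pi/w)\sqrt{m_j(1-m_j)}\,\partial_it_j$.

Let $f(U,Y)$ be bounded. Put $g_i=\mathbb E[f\mid U_{-i},Y]$, $r_i=f-g_i$ and $G_i=\mathbb E[g_i\mid U]$. By (2), the quantity
$$D=\mathbb E\operatorname{Var}(f\mid U)+\sum_i\mathbb Er_i^2$$
is at most the sum in Definition 1 for the joint law.

The logistic law has Poincaré constant 4, by Theorem 5 with $n=1$. Apply the martingale decomposition to $\mathbb E[f\mid U]$, writing it as $G_i+\mathbb E[r_i\mid U]$ in the $i$-th term. This gives
$$\operatorname{Var}\mathbb E[f\mid U]\le2\sum_i\mathbb Er_i^2+8\sum_i\mathbb E\big(\mathbb E[\partial_iG_i\mid U_{\le i}]\big)^2. \tag{10}$$

Let $\hat f_j$ and $\hat r_{ij}$ be the coefficients in (2) of $f$ and $r_i$, under the product law of $Y$ given $U$. As $g_i$ does not depend on $U_i$,
$$|\partial_iG_i|\le\frac\pi w\sum_j\partial_it_j\,|\hat f_j-\hat r_{ij}|.$$
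Conditional Cauchy–Schwarz and the third bound in (9) give
$$\mathbb E\big(\mathbb E[\partial_iG_i\mid U_{\le i}]\big)^2\le\frac{2\pi^2}{w^2}\,\mathbb E\sum_j\partial_it_j\,(\hat f_j^2+\hat r_{ij}^2).$$
By the second bound in (9) and by (2), the sum of these terms over $i$ is at most $2\pi^2D/w^2$. With (10),
$$\operatorname{Var}f\le(2+16\pi^2/w^2)D\le TD,$$
which proves part 3.

**Mixing time.** In this step $C$ denotes constants depending only on $\beta$, $T$ and the maximum degree. Write $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$.

Represent $Y_j$ as $\mathbf 1[V_j\le m_j]$ with independent uniform $V_j$, and tensorize entropy over the product variables $(U,V)$. Resampling $V_j$ changes only $Y_j$. Resampling $U_i$ changes only $U_i$ and the $Y_j$ within distance $R$. So $\operatorname{Ent}f$ is at most the sum of the expected conditional entropies of $f$ on these blocks.

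Since $m_j\in[\gamma,1-\gamma]$, the conditional law of each block has density between $1/C$ and $C$ with respect to a product measure. Tensorization survives such a perturbation with a constant loss [1, Lemma 2.2]. Each variable lies in at most $C$ blocks. Therefore
$$\operatorname{Ent}f\le C\sum_v\mathbb E\operatorname{Ent}(f\mid\text{all variables except }v),$$
and each Gibbs step contracts the KL-divergence to stationarity by a factor $1-1/(Cn)$.

After $\lceil2n\ln(4n/\delta)\rceil$ steps, all $2n$ variables have been updated, except with probability $\delta/2$. Condition on such an update sequence. Each update has density at most $C$ with respect to the logistic or uniform reference measure. The state therefore has density at most $C^{2n}$ with respect to the product reference, while the stationary density is at least $(2\gamma)^n$. Its divergence from stationarity is thus at most $Cn$. By Pinsker's inequality, a further $Cn\ln(2n/\delta)$ steps reduce the total variation distance to $\delta/2$. This proves part 4. ∎
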